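# Anytime feasibility of primal-dual Laplacian gradient flow dynamics for nonnegative resource allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*— The primal-dual Laplacian gradient flow of Ding and Jovanović enforces nonnegativity through a penalty and a multiplier. We show that a change of initialization can keep this flow feasible at all times. Consider $n$ agents with $m$-strongly convex costs and $\ell$-Lipschitz marginal costs on a connected undirected network of resistance diameter $R$. Let the penalty parameter satisfy $\mu\le\min\{1/\ell,\,m/(9nR)\}$. If the agents start from the uniform allocation and announce a common low price, then all allocations remain positive and converge exponentially to the optimum at an explicit rate. On every unweighted network of maximum degree $\Delta<n/12$, the bound on $\mu/m$ is sharp up to a factor $108\Delta$: at a ratio no larger than $12\Delta/(nR)$, there are quadratic costs for which almost every trajectory is infeasible at all large times. For quadratic costs and the same small $\mu$, almost every convergent trajectory is also eventually infeasible if lower and upper bounds both bind at a nondegenerate optimum.**

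## I. Introduction

A distributed allocation algorithm often acts on a physical system while it is still running. In economic dispatch, for example, its state supplies the generator set points, so intermediate allocations have to be admissible. We study this requirement for the problem

$$\begin{array}{ll}\underset{x}{\text{minimize}} & f(x)=\sum_{i=1}^n f_i(x_i)\\ \text{subject to} & \mathbb 1^Tx=b,\quad x\ge 0,\end{array}\tag{1}$$

and call a trajectory *anytime feasible* if it satisfies both constraints for all $t\ge0$.

Earlier methods fall into two groups. The first builds feasibility into the update. Weighted gradient exchanges conserve the resource in the absence of local constraints [3]. Cherukuri and Cortés [4] accommodate local bounds through a nonsmooth exact penalty, which leads to a differential inclusion. Barrier methods [5] reach a neighborhood of the optimum. The methods in [6], [7] maintain coupling constraints by repeatedly solving local optimization problems, and [7] obtains a linear rate for an equality constraint without local bounds. The safe dual method in [8] uses a central coordinator.

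The second group consists of primal-dual flows of augmented Lagrangians [1], [2], [9], [10]. These have continuous vector fields and exact equilibria, and semi-global exponential stability has been proved for several of them [9], [10]. Their guarantees on inequality constraints are only asymptotic. For a related flow, Li, Guo, and Meng [11] prove that trajectories leave the orthant, and they describe this as the cost of a Lipschitz vector field.

The flow of Ding and Jovanović [1] belongs to the second group. It conserves $\mathbb 1^Tx$, and the case study in [1], which starts from zero multipliers, reports allocations that also remain nonnegative. This raises a question that we have not found in the literature: *when is the unmodified flow anytime feasible?*

From zero multipliers it cannot be, as soon as one optimal multiplier is nonzero (Lemma 1). However, for smooth strongly convex costs and $\mu\le\min\{1/\ell,m/(9nR)\}$, a local initialization keeps the allocation positive forever (Theorem 4). The flow then combines four properties that none of the methods above is known to combine for (1): anytime feasibility, a globally Lipschitz vector field, one broadcast scalar per agent, and exponential convergence to the exact solution. On unweighted networks of bounded degree, $1/(nR)$ is the correct order for $\mu/m$ (Theorem 7). For quadratic costs, the guarantee does not extend to two-sided bounds (Theorem 8).

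Section II recalls the dynamics. Section III proves feasibility and convergence, and Section IV proves the two converse results. Section V evaluates the conditions for economic dispatch, and Section VI lists open questions.

## II. Problem formulation and background

*Assumption 1:* We have $b>0$ and $n\ge2$. Each $f_i:\mathbb R\to\mathbb R$ is $m$-strongly convex and has an $\ell$-Lipschitz derivative. The network is undirected and connected, with positive edge weights and Laplacian $L$.

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $L$, and let $\Pi=I-\mathbb 1\mathbb 1^T/n$. The resistance diameter is $R=\max_{i,j}(e_i-e_j)^TL^\dagger(e_i-e_j)$. By the Cauchy–Schwarz inequality,

$$(q_i-q_j)^2\le R\,q^TLq\qquad\text{for all }q\in\mathbb R^n\text{ and all }i,j.\tag{2}$$

Applying (2) to a unit eigenvector for $\lambda_2$ gives $\lambda_2>1/(nR)$.

Let $M_{\mu g}$ be the Moreau envelope of the indicator function $g$ of the nonnegative orthant. The dynamics proposed in [1], on the basis of the proximal augmented Lagrangian of [2], are

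$$\dot x=-L\big(\nabla f(x)+\nabla M_{\mu g}(x+\mu y)\big),\qquad \dot y=\mu\big(\nabla M_{\mu g}(x+\mu y)-y\big).\tag{3}$$

With $P_i(s,y_i):=f_i'(s)+\min\{s/\mu+y_i,0\}$, they read

$$\dot x=-Lp,\qquad \dot y=r,\qquad p_i=P_i(x_i,y_i),\qquad r_i=\min\{x_i,-\mu y_i\}.\tag{4}$$

We call $p_i$ the *price* of agent $i$. We will use

$$p_i=f_i'(x_i)+y_i+r_i/\mu,\qquad y(t)\le e^{-\mu t}y(0),\tag{5}$$

where the inequality follows from $\dot y\le-\mu y$.

The state space is the invariant affine set $\mathcal M=\{(x,y):\mathbb 1^Tx=b\}$. Neighborhoods and Lebesgue measure refer to $\mathcal M$. Let $\phi_i=(f_i')^{-1}$, and let $p^\star$ be the unique solution of $\sum_i[\phi_i(p^\star)]_+=b$. The unique equilibrium in $\mathcal M$ is

$$x_i^\star=[\phi_i(p^\star)]_+,\qquad y_i^\star=\min\{p^\star-f_i'(0),0\}.$$

Every trajectory in $\mathcal M$ converges to it [1, Theorem 3]. Agent $i$ is *idle* if $y_i^\star<0$.

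*Lemma 1:* Let Assumption 1 hold. Every trajectory in $\mathcal M$ with $y_i(0)\le0$ satisfies

$$\int_0^\infty[-x_i(t)]_+\,dt\ \ge\ y_i(0)-y_i^\star .$$

*Proof:* By (5), $y_i(t)\le0$, so $\dot y_i\ge-[-x_i]_+$. Integrate and use $y_i(t)\to y_i^\star$. ■

Thus, if $y(0)=0$, an idle agent accumulates a violation of at least $f_i'(0)-p^\star$, whatever the choice of $\mu$ and $L$.

## III. Anytime feasible primal-dual Laplacian gradient flow dynamics

Lemma 1 suggests starting the multipliers below their optimal values and letting prices rise, as in an ascending auction [12]. We impose

$$\mu\le\min\Big\{\frac1\ell,\ \frac{m}{9nR}\Big\},\tag{6}$$

fix a number $p_0\le\min_if_i'(x_i(0))$, and initialize with

$$\mathbb 1^Tx(0)=b,\qquad x_i(0)\ge\frac{\mu m\,b}{9n},\qquad y_i(0)=p_0-f_i'(x_i(0))-\frac{x_i(0)}{\mu}.\tag{7}$$

Then $y(0)<0$ and all initial prices equal $p_0$. Since $\mu m\le1$, the uniform allocation is admissible. If the costs increase on $[0,\infty)$, we can take $p_0=0$, and each agent computes $y_i(0)$ from its own data.

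### A. Coordinates based on the lowest price

Let $\underline p=\min_ip_i$. The function $P_i(\cdot,y_i)$ increases with slope at least $m$, so there is a unique $\underline x_i\le x_i$ with $P_i(\underline x_i,y_i)=\underline p$. This is the amount that agent $i$ would hold at the lowest price in the network. Set $\underline r_i=\min\{\underline x_i,-\mu y_i\}$ and

$$\mathcal A=\{i:\underline x_i<-\mu y_i\}=\{i:\underline p<f_i'(-\mu y_i)\}.$$

For $i\notin\mathcal A$, we have $\underline x_i=\phi_i(\underline p)$. Define

$$D=\sum_i(x_i-\underline x_i),\qquad U=b-\sum_{i\notin\mathcal A}\underline x_i=D+\sum_{i\in\mathcal A}\underline x_i,\qquad W=\frac nm\big(\max_ip_i-\underline p\big),$$

$$E=\Big(\frac{2n}{m}\sum_i\int_{\underline x_i}^{x_i}\big(P_i(s,y_i)-\underline p\big)\,ds\Big)^{1/2},$$

$$Z=\sqrt{E^2+(U/9)^2},\qquad G_i=D+\frac nm\big(\underline p-f_i'(0)-y_i\big).$$

The quantities $D$, $E$, and $W$ measure price disagreement, and $U$ is the part of the resource that is not yet committed. The function $E^2$ is a gap of the proximal augmented Lagrangian; related gaps serve as Lyapunov functions in [10]. We will show that the safety margins $G_i$ stay above $Z$.

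*Lemma 2:* On $\mathcal M$, we have $0\le D\le E\le W$. If $y<0$ and $G_i>E$ for all $i$, then $\underline x>0$. If $\underline x\ge0$, then $0\le U\le b$.

*Proof:* For $s\in[\underline x_i,x_i]$,

$$m(s-\underline x_i)\le P_i(s,y_i)-\underline p\le p_i-\underline p-m(x_i-s).$$

Hence the $i$th integral in $E$ lies between $m(x_i-\underline x_i)^2/2$ and $(p_i-\underline p)^2/(2m)$. Summation and the Cauchy–Schwarz inequality give $D\le E\le W$.

If $G_i>E\ge D$ and $y_i<0$, then $\underline p>f_i'(0)+y_i=P_i(0,y_i)$, so $\underline x_i>0$. The last claim follows from the two formulas for $U$. ■

### B. A comparison principle

*Lemma 3:* Let Assumption 1 and (6) hold. Consider a trajectory in $\mathcal M$ with $y(0)<0$ and $\underline x\ge0$ on $[0,\tau]$. On this interval, $y$ and $\underline p$ are nondecreasing, and $Z$ is absolutely continuous apart from finitely many downward jumps. Almost everywhere,

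$$\dot G_i\ge\mu\,(U/2-W-G_i),\qquad \dot Z\le\mu\,(U/2-W-Z).\tag{8}$$

In particular, $e^{\mu t}(G_i-Z)$ is nondecreasing.

*Proof:* The functions $p$, $\underline p$, $\underline x$, and $E^2$ are Lipschitz on $[0,\tau]$. Derivatives below are taken almost everywhere.

*Step 1: monotonicity.* Since $x\ge\underline x\ge0$ and $y<0$, we have $\dot y=r\ge0$. If $p_i=\underline p$, then $\dot x_i=-(Lp)_i\ge0$. The function $P_i$ is Lipschitz and nondecreasing in both arguments, so $\dot p_i\ge0$. Hence $\underline p$ is nondecreasing.

The second description of $\mathcal A$ now shows that $\mathcal A$ can only shrink, so it changes at most $n$ times. In $U=b-\sum_{i\notin\mathcal A}\phi_i(\underline p)$, the summands are nonnegative and nondecreasing. Thus $U$ is nonincreasing, and it is Lipschitz between the changes of $\mathcal A$.

*Step 2: the margins.* For $i\in\mathcal A$, differentiate $\underline p=f_i'(\underline x_i)+\underline x_i/\mu+y_i$. For some $h_i\in[m,\ell]$,

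$$\dot{\underline x}_i=\frac{\dot{\underline p}-r_i}{h_i+1/\mu}\le\frac{\dot{\underline p}}m-\frac\mu2\,\underline x_i,$$

where we used $\mu\ell\le1$ and $r_i\ge\underline x_i\ge0$. For $i\notin\mathcal A$, we have $\dot{\underline x}_i\le\dot{\underline p}/m$. Since $D=b-\sum_i\underline x_i$,

$$\dot D+\frac nm\,\dot{\underline p}\ge\frac\mu2\,(U-D).$$

By (5) and $x_i\ge0$, we have $r_i/\mu\le p_i-f_i'(0)-y_i$, and so $(n/m)\,r_i\le\mu(G_i-D+W)$. Subtracting this inequality from the previous one and dropping $\mu D/2\ge0$ gives the first part of (8).

*Step 3: the disagreement.* The function

$$F_i(s,y_i)=f_i(s)+\frac1{2\mu}\min\{s+\mu y_i,0\}^2-\frac\mu2y_i^2$$

is continuously differentiable, with partial derivatives $P_i(s,y_i)$ and $\min\{s,-\mu y_i\}$. We have

$$\frac m{2n}E^2=\sum_i\Big(F_i(x_i,y_i)-F_i(\underline x_i,y_i)-\underline p\,(x_i-\underline x_i)\Big).$$

On differentiation, the terms containing $\dot{\underline x}_i$ cancel, which leaves

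$$\frac m{2n}\frac{d}{dt}E^2=-p^TLp-\dot{\underline p}\,D+\sum_ir_i(r_i-\underline r_i).$$

For $i\notin\mathcal A$, we have $r_i=\underline r_i$. For $i\in\mathcal A$,

$$0\le r_i-\underline r_i=\mu\big(p_i-\underline p-f_i'(x_i)+f_i'(\underline x_i)\big)\le\mu mW/n.$$

Moreover, $\sum_{i\in\mathcal A}r_i\le\sum_{i\in\mathcal A}x_i\le U$. Finally, (2) and (6) give $p^TLp\ge m^2W^2/(n^2R)\ge9\mu mW^2/n$. Therefore

$$\frac12\frac d{dt}E^2\le\mu W(U-9W).\tag{9}$$

*Step 4: the bound on $\dot Z$.* Put $u=U/9$. Since $u$ is nonnegative and nonincreasing, (9) gives $Z\dot Z\le9\mu W(u-W)$ wherever $Z>0$. From $E\le W$, we obtain $Z^2\le u^2+W^2$ and $WZ\le(W^2+Z^2)/2\le W^2+u^2/2$. Hence

$$9W(u-W)+Z^2+WZ\ \le\ 9uW-7W^2+\tfrac32u^2\ \le\ \tfrac{123}{28}u^2\ \le\ \tfrac92uZ.$$

Division by $Z$ gives the second part of (8).

If $Z$ vanishes at some time, then $U=0$ from that time on, and (9) gives $E=0$. Thus $x=\underline x$ and $W=0$, and (8) holds trivially. Before that time, $Z$ is locally Lipschitz between its jumps and $\dot Z$ is bounded above. This proves the stated regularity. ■

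### C. Feasibility and exponential convergence

*Theorem 4:* Let Assumption 1 and (6) hold, and initialize (3) by (7). Then:

(i) For all $t\ge0$, we have $\mathbb 1^Tx(t)=b$ and $x(t)>0$. The same holds for all initial conditions in a neighborhood of the given one.

(ii) The multipliers $y(t)$ and the lowest price $\underline p(t)$ increase monotonically to $y^\star$ and $p^\star$.

(iii) For all $t\ge0$,

$$\|y(t)-y^\star\|_1+\frac{\|x(t)-x^\star\|_1}{18\mu}\le\frac b{2\rho}\,e^{-\rho(t-t_0)},$$

where

$$\rho=\frac1{4/\mu+2n\ell},\qquad t_0=\frac2b\,\|y(0)-y^\star\|_1+\frac2{9\mu}.$$

*Proof:* The conditions $y<0$ and $\min_iG_i>\sqrt{E^2+(b/9)^2}$ define an open subset of $\mathcal M$. It contains the state (7), where $D=E=0$ and

$$G_i=\frac nm\Big(f_i'(x_i)-f_i'(0)+\frac{x_i}\mu\Big)>\frac b9.$$

Start anywhere in this set. By Lemma 2, $\underline x(0)>0$ and $G_i(0)>Z(0)$ for all $i$. Suppose that a component of $\underline x$ first vanishes at time $\tau$. Lemma 3 gives $G_i(\tau)>Z(\tau)\ge E(\tau)$ for all $i$. Then $\underline x(\tau)>0$ by Lemma 2, a contradiction. Thus $x\ge\underline x>0$ at all times, which proves (i) and the monotonicity in (ii).

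We next bound the errors. Since $P_i(s,y_i)\le f_i'(s)$, we have $x_i\ge\underline x_i\ge[\phi_i(\underline p)]_+$. Summation shows that $\Gamma:=p^\star-\underline p\ge0$. Since $y_i<0$ and $y_i<\underline p-f_i'(0)$, we also have $y\le y^\star$. Let

$$B=b-\sum_i[\phi_i(\underline p)]_+=\sum_i\big(x_i^\star-[\phi_i(\underline p)]_+\big).$$

Then $B\le U$. The $i$th summand is at least $[x_i^\star-x_i]_+$, and it is also at least $\min\{x_i^\star,\Gamma/\ell\}$. Therefore

$$\|x-x^\star\|_1\le2U,\qquad \min\{b,\Gamma/\ell\}\le U.\tag{10}$$

For $i\in\mathcal A$, we have $\underline p\le f_i'(0)+2\underline x_i/\mu+y_i$ and $y_i^\star\le p^\star-f_i'(0)$. For $i\notin\mathcal A$, we have $y_i^\star-y_i\le-y_i=\underline r_i/\mu$. In both cases,

$$y_i^\star-y_i\le\Gamma+2\underline r_i/\mu.\tag{11}$$

Consider $V=\sum_i(y_i^\star-y_i)+Z/\mu$ and $N=D+\sum_i\underline r_i\ge U$. By (8), $r\ge\underline r$, and $W\ge D$,

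$$\dot V\le-\sum_i\underline r_i+U/2-D-Z\le-(N/2+Z).$$

If $\Gamma>\ell b$, then (10) gives $N\ge b$, so $\dot V\le-b/2$. Otherwise $\Gamma\le\ell N$, and (11) gives

$$V\le(n\ell+2/\mu)N+Z/\mu\le(N/2+Z)/\rho.$$

Hence $\dot V\le-\min\{b/2,\rho V\}$, and $V$ can only jump downward.

Under (7), we have $Z(0)\le b/9$, so $V(0)\le bt_0/2$. By comparison, $V(t)$ is at most $\frac b{2\rho}(1+\rho(t_0-t))$ for $t\le t_0$, and at most $\frac b{2\rho}e^{-\rho(t-t_0)}$ for $t\ge t_0$. The second expression dominates the first. Since $U\le9Z$, the bounds in (10) now give (iii) and the limits in (ii). ■

*Remark 1:* The rate $\rho$ is within a factor of 8 of the worst case. By (5), the multiplier of an agent with $x_i^\star>0$ cannot converge faster than $e^{-\mu t}$. Suppose in addition that $f_1''=\ell$ and that all other agents are idle. Then $Y=\sum_{i\ge2}(y_i^\star-y_i)>(n-1)\Gamma$, and

$$\dot Y\ge-(b-x_1)\ge-\Gamma/\ell\ge-\frac{Y}{(n-1)\ell}.$$

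The rate is therefore at most $\min\{\mu,1/((n-1)\ell)\}\le8\rho$. A delay of order $\|y(0)-y^\star\|_1/b$ is also unavoidable, because $\mathbb 1^T\dot y\le b$.

*Remark 2:* Any feasible allocation can be brought into the range required by (7) without losing feasibility. It suffices to run $\dot x=-Lx$ for a time $\ln(2n)/\lambda_2$.

## IV. Limits of anytime feasibility

We now show that the slowest mode of (3) can rule out feasibility for almost all initial conditions. In this section, $g$ may also be the indicator function of a box.

### A. The slowest mode

Let $f$ be quadratic with diagonal Hessian $H=\operatorname{diag}(h_i)$, where $mI\preceq H\preceq\ell I$. We call the optimum *nondegenerate* if every agent at a bound has a nonzero multiplier and some agent is not at a bound. Suppose that $k\ge2$ agents are at a bound, and let $J\in\mathbb R^{n\times k}$ collect the corresponding unit vectors.

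*Lemma 5:* Let the optimum be nondegenerate, and let $\mu<m\lambda_2$. There are a number $\sigma_1\in(0,\mu)$ and a symmetric $k\times k$ matrix $T$ with the following properties.

(a) $1/\sigma_1-1/\mu\le n\ell/(n-k)$.

(b) The off-diagonal entries of $T$ have the same signs as those of $J^T(L-\sigma_1H^{-1})^{-1}J$.

(c) Suppose that the smallest eigenvalue of $T$ is simple, with eigenvector $z$. Outside a null set of initial conditions, every trajectory that converges to the equilibrium satisfies

$$J^T(x(t)-x^\star)=c\,t^\kappa e^{-\sigma_1t}(z+o(1))$$

for some $c\ne0$ and some integer $\kappa\ge0$.

*Proof:* Near the equilibrium, $\tilde x=x-x^\star\in\mathbb 1^\perp$ and $\eta=J^T(y-y^\star)$ obey the closed linear system

$$\dot{\tilde x}=-L\big(H\tilde x+\mu^{-1}JJ^T\tilde x+J\eta\big),\qquad\dot\eta=J^T\tilde x.\tag{12}$$

Let $(v,\eta)$ be an eigenvector with eigenvalue $-\sigma$. If $v=0$, then $LJ\eta=0$, which forces $\eta=0$ because $k<n$. Thus $v\neq0$. If $\sigma=0$, then $J^Tv=0$ and $v^*Hv=0$, which is impossible. We can therefore eliminate $\eta=-J^Tv/\sigma$ and obtain

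$$\Pi(H-\sigma L^\dagger)v=(1/\sigma-1/\mu)\,\Pi JJ^Tv.\tag{13}$$

Multiplication by $\sigma v^*$ gives

$$\alpha\sigma^2-(\gamma+\beta/\mu)\sigma+\beta=0,\qquad\alpha=v^*L^\dagger v,\quad\beta=\|J^Tv\|^2,\quad\gamma=v^*Hv.$$

At $\sigma=\mu$, this polynomial equals $\mu(\alpha\mu-\gamma)<0$. Hence $\sigma$ is real and positive. This is Duffin's argument for overdamped systems [13].

For $\sigma\in[0,\mu]$, the matrix $H-\sigma L^\dagger$ is positive definite on $\mathbb 1^\perp$. Let the columns of $Q$ be an orthonormal basis of $\mathbb 1^\perp$, and set

$$S(\sigma)=Q\big(Q^T(H-\sigma L^\dagger)Q\big)^{-1}Q^T,\qquad T(\sigma)=J^TS(\sigma)J\succeq\frac{n-k}{n\ell}\,I.$$

For $\sigma\in(0,\mu)$, the map $v\mapsto J^Tv$ identifies the solutions of (13) with the solutions $z$ of $(1/\sigma-1/\mu)T(\sigma)z=z$.

The continuous function $(1/\sigma-1/\mu)\lambda_{\min}(T(\sigma))$ tends to infinity as $\sigma\downarrow0$ and vanishes at $\sigma=\mu$. Let $\sigma_1$ be the first point at which it equals one, and let $T=T(\sigma_1)$. Then (a) holds, and $-\sigma_1$ is the largest eigenvalue of (12). Its eigenvectors correspond to those of $T$ for $\lambda_{\min}(T)$.

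To prove (b), let $\sigma=\sigma_1$. The matrix $L-\sigma H^{-1}$ is invertible: if $q$ is in its kernel, then $H^{-1}q$ lies in $\mathbb 1^\perp$ and in the kernel of $\Pi(H-\sigma L^\dagger)$. For $w=S(\sigma)e_j$, we have $L(Hw-e_j)=\sigma w$. Thus $q=Hw-e_j$ solves $(L-\sigma H^{-1})q=\sigma e_j/h_j$, and

$$S_{ij}(\sigma)=\frac{\sigma}{h_ih_j}\big[(L-\sigma H^{-1})^{-1}\big]_{ij},\qquad i\ne j.$$

For (c), the stated asymptotics hold for every solution of (12) that has a nonzero spectral component for $-\sigma_1$. The remaining states form a proper affine subspace of $\mathcal M$. A convergent trajectory obeys (12) from some integer time on, and the flow map at each such time is bi-Lipschitz. The exceptional initial conditions therefore lie in a countable union of null sets. ■

### B. Sharpness of the resistance condition

For a given network, let $\nu^\star$ be the supremum of the numbers $\nu$ with the following property. For all instances of (1) that satisfy Assumption 1, and all $\mu\le\min\{1/\ell,\nu m\}$, the initial conditions of anytime feasible trajectories form a set of positive measure. Theorem 4 gives $\nu^\star\ge1/(9nR)$.

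*Lemma 6:* Let the network be connected, with unit weights and maximum degree $\Delta<n/12$. Set $\bar\nu=12\Delta/(nR)$. There are $\nu\in(0,\lambda_2)$ with $\nu\le\bar\nu$ and adjacent agents $i,j$ such that $[(L-\nu I)^{-1}]_{ij}>0$.

*Proof:* Consider an agent $i$ of degree $d$. Applying (2) to $e_i$ gives $R\ge1/d$, so $\bar\nu<d$. Let $a=(dI-L)e_i$ be the indicator vector of the neighbors of $i$. Let $K=(L-\nu I)^{-1}$, and let $v_1,\dots,v_n$ be orthonormal eigenvectors of $L$. Since $Ka=(d-\nu)Ke_i-e_i$,

$$(d-\nu)\sum_{j\sim i}K_{ij}=a^TKa=-\frac{d^2}{n\nu}+\sum_{l\ge2}\frac{(a^Tv_l)^2}{\lambda_l-\nu}.\tag{14}$$

It suffices to make the right-hand side positive.

If $\lambda_2\le\bar\nu$, choose $i$ with $e_i^Tv_2\ne0$. Then $a^Tv_2=(d-\lambda_2)e_i^Tv_2\ne0$, and any $\nu$ close enough to $\lambda_2$ from below works.

Otherwise, take $\nu=\bar\nu$. Since $R\le4\max_iL^\dagger_{ii}$, we can choose $i$ with $L^\dagger_{ii}\ge R/4$. Put $\theta=a^TL^\dagger a/d^2$. Expanding $a=(dI-L)e_i$ gives $\theta\ge L^\dagger_{ii}-1/d$. Since $\lambda_n\le2\Delta$, we also have

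$$\theta\ge\frac{\|\Pi a\|^2}{2\Delta d^2}=\frac{1-d/n}{2\Delta d}\ge\frac{11}{24\Delta d}.$$

Connectedness implies $\Delta\ge2$, so $R/4\le\theta(1+24\Delta/11)<3\Delta\theta$. Thus $\theta>1/(n\bar\nu)$, and the right-hand side of (14) is at least $d^2(\theta-1/(n\bar\nu))>0$. ■

*Theorem 7:* Let the network be connected, with unit weights and maximum degree $\Delta<n/12$. Then

$$\frac1{9nR}\le\nu^\star\le\frac{12\Delta}{nR}.$$

More precisely, take $\nu,i,j$ from Lemma 6. Let $\mu=\nu m$ and $f_l(x_l)=\frac m2x_l^2+b_lx_l$, where $b_i=b_j>mb/(n-2)$ and $b_l=0$ otherwise. If $m$ is sufficiently small, then almost every trajectory in $\mathcal M$ has $\min\{x_i(t),x_j(t)\}<0$ for all sufficiently large $t$.

*Proof:* Agents $i$ and $j$ are idle, and every other agent receives $b/(n-2)$. Lemma 5 applies with $H=mI$, $\ell=m$, and $k=2$. By part (a), $0<m/\sigma_1-1/\nu\le3m^2$, so $\sigma_1/m\to\nu$ as $m\to0$.

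For small $m$, part (b) and Lemma 6 then show that the off-diagonal entry of $T$ is positive. The smallest eigenvalue of such a $2\times2$ matrix is simple, and its eigenvector has nonzero entries of opposite signs. All trajectories converge, so part (c) gives the claim. Finally, $\mu\ell=\nu m^2\le1$ for small $m$, and hence $\nu^\star\le\nu$. ■

On unweighted expanders of bounded degree, $\nu^\star$ is therefore of order $1/n$, even though $\lambda_2$ is bounded away from zero.

### C. Two-sided bounds

*Theorem 8:* Let Assumption 1 hold with quadratic costs, and let $g$ in (3) be the indicator function of a box. Suppose that the optimum is nondegenerate, with at least one agent at a lower bound and at least one at an upper bound. If $\mu\le m/(nR)$, then, outside a null set of initial conditions, every trajectory that converges to the equilibrium violates a bound at all sufficiently large times.

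*Proof:* Since $\lambda_2>1/(nR)$, Lemma 5 applies. We show that every entry of $q=(L-\sigma_1H^{-1})^{-1}e_j$ is negative. This is a discrete form of the anti-maximum principle of Clément and Peletier [14].

Multiplying $(L-\sigma_1H^{-1})q=e_j$ by $\mathbb 1^T$ shows that $w=[-q]_+$ is nonzero. Suppose that some entry of $q$ is nonnegative. Then $w$ has a zero entry. Using $w^TL[q]_+\le0$, (2), and $\sigma_1<m/(nR)$, we obtain

$$0\ge-w^T(L-\sigma_1H^{-1})q\ge w^TLw-\sigma_1w^TH^{-1}w\ge\Big(\frac1R-\frac{\sigma_1n}m\Big)\|w\|_\infty^2>0,$$

a contradiction.

All off-diagonal entries of $T$ are thus negative. By the Perron–Frobenius theorem, its smallest eigenvalue is simple and has a positive eigenvector. Lemma 5(c) shows that all agents at a bound eventually deviate from $x^\star$ in the same direction. Either direction violates a bound. ■

## V. An example: economic dispatch on a ring

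The case study in [1] has 54 generators with costs $a_i+b_ix_i+c_ix_i^2$ and $b_i>0$. It uses $b=4200$, $\mu=0.15$, and a ring with five chords. The reported range of $c_i$ allows us to take $m=0.0048$ and $\ell=0.1394$, so $\mu\ell<1$.

With the zero initial multipliers used there, Lemma 1 shows that the allocations can remain exactly nonnegative only if no generator is idle. Initialization (7) with $p_0=0$ replaces them by

$$y_i(0)=-b_i-(2c_i+1/\mu)\cdot4200/54 .$$

If every edge has weight $w$, then $R\le54/(4w)$, and (6) holds for $w\ge2.1\times10^5$. Theorem 4 then guarantees feasibility and a rate $\rho>0.023$. This gain is large and makes the dynamics stiff.

On a plain ring, the constant in (6) can be compared with an explicit obstruction. Take $n\ge5$, unit weights, and $\nu=2-2\cos\vartheta$ with $0<\vartheta<2\pi/n$. Direct substitution gives

$$[(L-\nu I)^{-1}]_{12}=-\frac{\cos\big((n/2-1)\vartheta\big)}{2\sin\vartheta\,\sin(n\vartheta/2)},$$

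which is positive for $\vartheta>\pi/(n-2)$. The proof of Theorem 7, together with $R\le n/4$, yields

$$\frac4{9n^2}\le\nu^\star\le\frac{\pi^2}{(n-2)^2}.$$

On large rings, the ratio $\mu/m$ in (6) can therefore be improved by a factor of at most about 22.

## VI. Concluding remarks

For smooth strongly convex costs and under condition (6), a common low initial price turns the flow of [1] into an interior method with an explicit exponential rate. On unweighted networks of bounded degree, the largest ratio $\mu/m$ that guarantees feasibility for all such costs is of order $1/(nR)$.

Several questions remain open. We have not determined $\nu^\star$ exactly, and our upper bound does not cover dense or general weighted networks. We do not know whether $\mu\ell\le1$ or the lower bound on $x_i(0)$ in (7) is necessary. Finally, all results concern continuous time, and a step-size condition that preserves feasibility under discretization remains to be found.
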